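\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[parfill]{parskip}

\title{Causal Channels without Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{abstract}
Shu showed that a strong correlation between a treatment and an outcome survives intervention when the latent confounder takes a small number $k$ of values. The quantitative statement, a lower bound on diagonal functionals of the interventional distribution, was proved by linear programming duality. We prove a stronger bound in two steps: the observed distribution is at most $k$ times the distribution of a certain randomized experiment, and the Cauchy--Schwarz inequality finishes the argument. We also give short direct proofs of the other theorems of Shu's paper, on weak confounding and on perfect channels.
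\end{abstract}
\maketitle

\section{Introduction}
This note gives a proof of a few lines for the diagonal bound in Shu's \emph{Causal Channels} \cite[Theorem 4]{shu}.

\subsection{Model and Overview of Results}
A treatment $X$ and an outcome $Z$ are observed, and both are influenced by a latent variable $U$ with $k$ values. The diagonal bound limits how much of the observed agreement between $X$ and $Z$ can disappear when $X$ is set by intervention. We take it as the main theorem of \cite{shu}.

The proof in \cite{shu} fixes the law of $(X,U)$, forms a linear program and dualizes it. It then eliminates one family of dual variables and constructs a dual point by choosing an optimal latent value for each treatment. Finally it groups the treatments by that choice, and applies one convexity inequality within each group and another across the groups.

Our proof has no optimization problem, choice of latent values or grouping. Let $q$ be the law that $X$ would have if $U$ were uniform. A nonnegative sum is at least as large as each of its terms, and this gives
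\[
    \Pr(X=x,\,Z=z)\le k\,q_x\,\Pr(Z=z\mid \mathrm{do}(X=x)).
\]
The right side is $k$ times the law of an experiment in which the treatment is drawn at random from $q$. One application of Cauchy--Schwarz then gives a stronger form of the diagonal bound.

The remaining theorems of \cite{shu} concern nearly independent $X$ and $U$, and perfectly correlated $X$ and $Z$. We prove them as well, so that all four numbered theorems of that paper are covered. No result of \cite{shu} is used in our proofs.

\subsection{Layout}
Section \ref{sec:setup} discusses earlier work and fixes notation, and section \ref{sec:results} states the results. The main proof is in section \ref{sec:diagonal} and needs only the definitions \eqref{eq:model}. Sections \ref{sec:info} and \ref{sec:perfect} prove the other results and can be read independently.

\section{Background and Setup}\label{sec:setup}

\subsection{Background}
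We work with Pearl's causal models \cite{pearl}. Several later papers also assume that the confounder is small. Zjawin, Wolfe and Spekkens \cite{zws} use nonnegative rank to detect an arrow from $X$ to $Z$. Jiang, Wei and Kocaoglu \cite{jwk} bound causal effects by optimizing under an entropy constraint. Jun and Zincenko \cite{jz} treat finitely many latent types in a mixture model with a binary treatment. We know of no earlier proof of the diagonal bound other than Shu's.

The ingredients of our proof have precedents. Passing from a bound on $\Pr(X=x\mid U)$ to a bound on interventional probabilities is standard in sensitivity analysis; see Tan \cite{tan} and Masten and Poirier \cite{mp} for versions of this step. Dominating a channel with $k$ inputs by $k$ times a fixed distribution amounts to the fact that its maximal leakage, in the sense of Issa, Wagner and Kamath \cite{iwk}, is at most $\log k$. Our contribution is to notice that these two observations, with Cauchy--Schwarz, replace the whole argument of \cite{shu}. The relation to Shu's dual point is explained after the proof.

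Information measures of confounding were used to bound causal effects by Geiger, Janzing and Sch\"olkopf \cite{gjs}, and a total variation bound on confounding bias appears in Assaad et al.\ \cite{assaad}. Section \ref{sec:info} is the standard proof that a stochastic matrix contracts the $\mathcal L_1$ norm, and we claim no new idea there. In section \ref{sec:perfect}, the decomposition by supports and the use of linearity in $\mu$ are Shu's. We shorten that argument by writing each piece as a projection of a polytope.

\subsection{Causal Models}
The graph has arrows $U\to X$, $U\to Z$ and $X\to Z$. The variables $X,Z$ range over a set $\Omega$ of size $n$, and $U$ ranges over a set $\Gamma$ of size $k$.

A \textbf{causal model} $(\mu,\nu)$ consists of a joint law $\mu_{x,u}$ of $(X,U)$ and, for every pair $(x,u)$, a law $(\nu_{z,x,u})_{z\in\Omega}$ of $Z$. Write $\mu_u=\sum_x\mu_{x,u}$ and $\mu_{x,u}=\mu(x|u)\,\mu_u$, where $\mu(\cdot|u)$ is a probability distribution on $\Omega$, chosen arbitrarily if $\mu_u=0$. The \textbf{observed distribution} $\pi$ and the \textbf{interventional distribution} $\zeta=\phi(\mu,\nu)$ are
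\begin{equation}\label{eq:model}
    \pi_{x,z}=\sum_{u\in\Gamma}\mu_{x,u}\,\nu_{z,x,u},
    \qquad
    \zeta_{x,z}=\sum_{u\in\Gamma}\mu_{u}\,\nu_{z,x,u}.
\end{equation}
Thus $\zeta_{x,z}=\Pr(Z=z\mid\mathrm{do}(X=x))$, and $\zeta$ belongs to the polytope $\mathcal C$ of row-stochastic $\Omega\times\Omega$ matrices. We put $\pi_x=\sum_z\pi_{x,z}=\sum_u\mu_{x,u}$. The set of all $\zeta$ arising from models with observed distribution $\pi$ is denoted $I_\pi$.

\section{Results in Detail}\label{sec:results}

\subsection{Diagonal Functionals and $\epsilon$-Perfect Channels}
A \textbf{diagonal functional} is a map $L(\zeta)=\sum_x\ell_x\zeta_{x,x}$ with all $\ell_x\ge0$. Its support is $\supp(L)=\{x:\ell_x>0\}$.

\begin{theorem}[Main theorem]\label{thm:diagonal}
For every observed distribution $\pi$, every nonzero diagonal functional $L$ and every $\zeta\in I_\pi$,
\[
    L(\zeta)\;\ge\;\frac1k\Big(\sum_{x\in\Omega}\sqrt{\ell_x\pi_{x,x}}\Big)^2
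    \;\ge\;\frac{|\supp(L)|^2}{k}\min_{x\in\supp(L)}\ell_x\pi_{x,x}.
\]
\end{theorem}

The minimizing $x$ does not depend on $\zeta$, so the inequality between the outer terms is exactly \cite[Theorem 4]{shu}. The middle term is strictly larger than the last unless $\ell_x\pi_{x,x}$ is constant on $\supp(L)$.

Call $\pi$ \textbf{$\epsilon$-perfect} if $\pi_{x,x}\ge(1-\epsilon)\pi_x$ for all $x$, and call $\zeta$ \textbf{independent of $X$} if all its rows are equal.

\begin{corollary}
If $\pi$ is $\epsilon$-perfect and $(1-\epsilon)\big(\sum_x\sqrt{\pi_x}\big)^2>k$, then no $\zeta\in I_\pi$ is independent of $X$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:diagonal} with all $\ell_x=1$ shows that $\zeta$ has trace greater than $1$. A stochastic matrix with equal rows has trace $1$.
\end{proof}

This contains \cite[Lemma 1]{shu}, which makes the stronger assumption $(1-\epsilon)n^2\min_x\pi_x>k$.

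\subsection{Bounded Mutual Information}
In this subsection and the next we assume that $\pi_x>0$ for all $x$, as is implicit in the corresponding statements of \cite{shu}. Let $\eta_{x,z}=\pi_{x,z}/\pi_x$, let $\delta(\mu)=\sum_{x,u}|\mu_{x,u}-\pi_x\mu_u|$, and let $\|\cdot\|_1$ be the sum of the absolute values of all entries.

\begin{theorem}[{\cite[Theorem 3]{shu}}]\label{thm:info}
If the model $(\mu,\nu)$ has observed distribution $\pi$ and interventional distribution $\zeta$, then
\[
    \|\zeta-\eta\|_1\le\frac{\delta(\mu)}{\min_x\pi_x}.
\]
\end{theorem}

Pinsker's inequality states that $\|P-Q\|_1\le\sqrt{2D(P\|Q)}$ for probability distributions $P,Q$, with the divergence in nats \cite[Lemma 11.6.1]{ct}. Applying it to $\mu$ and the product of its marginals gives the following.

\begin{corollary}
In the setting of Theorem \ref{thm:info}, $\|\zeta-\eta\|_1\le\sqrt{2I(X;U)}\,/\min_x\pi_x$.
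\end{corollary}

\textbf{Remark:} Lemma 2 of \cite{shu} has $\frac12 I(X;U)$ in place of $2I(X;U)$, and that constant is too small. Let $X=U$ be a uniform bit and let $\nu_{z,x,u}=1_{z=u}$. Then $\eta$ is the identity matrix and every entry of $\zeta$ is $\frac12$, so $\|\zeta-\eta\|_1=2$. The smaller constant would bound this by $\sqrt{2\ln2}$, or by $\sqrt2$ if information is measured in bits. Theorem \ref{thm:info} holds with equality in this example.

\subsection{Perfect Channels}
Call $\pi$ \textbf{perfect} if $\pi_{x,z}=0$ whenever $x\ne z$. Let $S$ range over the $(2^k-1)^n$ subsets of $\Omega\times\Gamma$ whose sections $S_x=\{u:(x,u)\in S\}$ are all nonempty. Following \cite{shu}, define
\begin{align*}
    \Sigma_S&=\{\mu:\ \textstyle\sum_u\mu_{x,u}=\pi_x\text{ for all }x,\text{ and }\mu\text{ vanishes outside }S\},\\
    N_S&=\{\nu:\ \nu_{x,x,u}=1\text{ for all }(x,u)\in S\},
\end{align*}
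and $Q_S=\phi(\Sigma_S\times N_S)$. For $f:\Omega\to\Gamma$, let $S_f$ be the graph of $f$ and let $Q_f=Q_{S_f}$.

\begin{theorem}[{\cite[Theorems 1 and 2 and section 5.1]{shu}}]\label{thm:perfect}
If $\pi$ is perfect, then:
\begin{enumerate}
    \item[(a)] $I_\pi=\bigcup_SQ_S$, and every $Q_S$ is a convex polytope;
    \item[(b)] $Q_f=\{\zeta\in\mathcal C:\ \zeta_{x,x}\ge\sum_{x':f(x')=f(x)}\pi_{x'}\text{ for all }x\}$;
    \item[(c)] $\conv(I_\pi)=\conv\big(\bigcup_fQ_f\big)$.
\end{enumerate}
\end{theorem}

\section{Diagonal Linear Functionals}\label{sec:diagonal}

\begin{proof}[Proof of Theorem \ref{thm:diagonal}]
Take a model $(\mu,\nu)$ giving $\pi$ and $\zeta$, and let $q_x=\frac1k\sum_u\mu(x|u)$. Then $\sum_xq_x=1$ and $\mu(x|u)\le kq_x$, so by \eqref{eq:model},
\begin{equation}\label{eq:dom}
    \pi_{x,z}=\sum_u\mu(x|u)\,\mu_u\,\nu_{z,x,u}\le k\,q_x\,\zeta_{x,z}.
\end{equation}
Taking $z=x$ and applying Cauchy--Schwarz,
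\[
    \Big(\sum_x\sqrt{\ell_x\pi_{x,x}}\Big)^2
    \le k\Big(\sum_x\sqrt{q_x}\,\sqrt{\ell_x\zeta_{x,x}}\Big)^2
    \le k\Big(\sum_xq_x\Big)\Big(\sum_x\ell_x\zeta_{x,x}\Big)=k\,L(\zeta).
\]
This is the first inequality. For the second, bound each term $\sqrt{\ell_x\pi_{x,x}}$ with $x\in\supp(L)$ below by the smallest such term.
\end{proof}

\textbf{Remark (sharpness):} Let $n\ge2$ be a multiple of $k$. Let $X$ be uniform and $U=f(X)$, where all fibers of $f$ have size $n/k$. Choose $\nu$ with $\nu_{x,x,u}=(1-\epsilon)1_{u=f(x)}$. Then $\pi_{x,x}=(1-\epsilon)/n$ and $\zeta_{x,x}=(1-\epsilon)/k$. When all $\ell_x=1$, the three quantities in Theorem \ref{thm:diagonal} all equal $(1-\epsilon)n/k$.

\textbf{Remark (relation to the original proof):} Inequality \eqref{eq:dom} remains true with $kq_x$ replaced by $c_x=\max_{u:\mu_u>0}\mu(x|u)$. For a given model, the same proof therefore allows $k$ to be replaced by $K=\sum_xc_x\le k$, and $\log K$ is the maximal leakage from $U$ to $X$ \cite{iwk}. The numbers $c_x$ are implicit in \cite{shu}, where the dual point has diagonal entries $\ell_x/c_x$. The bound certified by that dual point is a weighted sum of the elementary inequalities $\pi_{x,x}\le c_x\zeta_{x,x}$.

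\section{Mutual Information Bound}\label{sec:info}

\begin{proof}[Proof of Theorem \ref{thm:info}]
By \eqref{eq:model}, $\pi_x(\eta_{x,z}-\zeta_{x,z})=\sum_u(\mu_{x,u}-\pi_x\mu_u)\,\nu_{z,x,u}$. The triangle inequality gives
\[
    \big(\min_x\pi_x\big)\|\zeta-\eta\|_1
    \le\sum_{x,z}\pi_x|\eta_{x,z}-\zeta_{x,z}|
    \le\sum_{x,u}|\mu_{x,u}-\pi_x\mu_u|\sum_z\nu_{z,x,u}
    =\delta(\mu).\qedhere
\]
\end{proof}

\section{Perfect Channels}\label{sec:perfect}

\begin{proof}[Proof of Theorem \ref{thm:perfect}]
A model has observed distribution $\pi$ exactly when $X$ has law $(\pi_x)$ and $Z=X$ almost surely. The second condition says that $\nu_{x,x,u}=1$ whenever $\mu_{x,u}>0$. Every model in some $\Sigma_S\times N_S$ meets both conditions. Conversely, a model meeting them lies in $\Sigma_S\times N_S$ with $S$ the support of $\mu$. Hence $I_\pi=\bigcup_SQ_S$.

Fix $\mu\in\Sigma_S$ and put $a_x(\mu)=\sum_{u\in S_x}\mu_u$. For $\nu\in N_S$, the matrix $\zeta=\phi(\mu,\nu)$ satisfies
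\[
    \zeta_{x,z}=a_x(\mu)\,1_{z=x}+\sum_{u\notin S_x}\mu_u\,\nu_{z,x,u}.
\]
As a function of $z$, the last sum is a nonnegative vector of total mass $1-a_x(\mu)$. Every such vector occurs, independently for each $x$, because the distributions $\nu_{\cdot,x,u}$ with $u\notin S_x$ are unconstrained and may be taken all equal. Therefore
\begin{equation}\label{eq:proj}
    Q_S=\{\zeta\in\mathcal C:\ \text{there is }\mu\in\Sigma_S\text{ with }\zeta_{x,x}\ge a_x(\mu)\text{ for all }x\}.
\end{equation}
These conditions are linear in $(\mu,\zeta)$, so $Q_S$ is a projection of a polytope. This proves (a).

The set $\Sigma_{S_f}$ consists of the single point $\mu^f_{x,u}=\pi_x1_{u=f(x)}$, so (b) is the case $S=S_f$ of \eqref{eq:proj}.

Finally, $\Sigma_S$ is a product of simplices, one for each $x$, and its vertices are the $\mu^f$ with $S_f\subseteq S$. For these $f$ we have $N_S\subseteq N_{S_f}$, so $\phi(\mu^f,\nu)\in Q_f$ for every $\nu\in N_S$. Since $\phi$ is linear in $\mu$, it follows that $Q_S\subseteq\conv\big(\bigcup_fQ_f\big)$. Together with (a), this proves (c).
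\end{proof}

\end{document}
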